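\documentclass{article}
\usepackage[textwidth=375pt,top=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\renewcommand{\labelenumi}{\roman{enumi}.}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\Pf}{\mathcal{P}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\EVaR}{\operatorname{EVaR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Risk-Sensitive Objectives that Admit Optimal Markov Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

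\begin{abstract}
Risk-sensitive reinforcement learning optimizes a functional of the return distribution. For some functionals, an optimal policy needs only the current state and time. For others, it must remember past rewards. Existing characterizations concern the stronger requirement that greedy dynamic programming be optimal, and they do not separate these two cases. We characterize the objectives for which every finite-horizon Markov Decision Process has an optimal deterministic Markov policy. Among monotone objectives that are left-continuous under shifts, they are exactly the suprema of non-decreasing functions of entropic risk measures. It follows that Entropic Value-at-Risk, with its limits the mean and the worst case, is the only law-invariant coherent risk measure with this property. Under an additional semicontinuity condition, a bounded memory suffices only if no memory is needed. We also classify the objectives that greedy dynamic programming optimizes, without assuming continuity.
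\end{abstract}

\section{Introduction}

Markov policies are the default in reinforcement learning (RL). When the goal is the expected return, an agent loses nothing by choosing its action from the current state and time alone. Risk-sensitive RL replaces the expectation with another functional of the return distribution, and then this guarantee can fail. Optimal policies for Conditional Value-at-Risk (CVaR), or for a general expected utility, depend on the reward collected so far. The usual remedy is to add that reward to the state \citep{BO11,BR14,Pires25}.

A few objectives are known to avoid this cost. The entropic risk measures satisfy a Bellman equation \citep{HM72}. Up to monotone transformations, they are the only continuous objectives that greedy dynamic programming optimizes \citep{MGV23}. However, a Bellman equation is not necessary. Entropic Value-at-Risk (EVaR) is not optimized by greedy dynamic programming, and yet it always has an optimal deterministic Markov policy \citep{HPG23}. To our knowledge, it has remained open which other objectives share this property, even among coherent risk measures.

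In this paper, we show that the mechanism behind EVaR is the only one. The proof works with the set of distributions that are no better than a given level. If Markov policies suffice, this set is convex, and its tangent hyperplanes are exponential utilities.

\textbf{Our Contributions}
\begin{itemize}
\item We show that a monotone, left-continuous objective always has an optimal Markov policy if and only if it is a supremum of non-decreasing functions of entropic risk measures. A two-sided version holds for continuous objectives that are not monotone (Section~\ref{sec:main}).
\item We show that EVaR and the worst case are the only coherent risk measures with optimal Markov policies. We also remove the continuity assumption from the theorem of \citet{MGV23} (Section~\ref{sec:risk}).
\item We show that, under a semicontinuity condition, an objective needs either no memory or an unbounded amount (Section~\ref{sec:memory}).
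\end{itemize}

\section{Related Work}

\textbf{Objectives with a Bellman Equation.} An expected utility whose rankings do not depend on current wealth is linear or exponential \citep{Pratt64}. \citet{KS09} single out the entropic family among law-invariant, time-consistent dynamic risk measures. \citet{MGV23} reach the same family for Wasserstein-continuous objectives in distributional RL, and note that their theorem does not cover discontinuous ones. \citet{Pires25} study dynamic programming on an augmented state, and \citet{Ben26} study risk over uncertain transition kernels. All of these works ask for a recursion, so that a decision is determined by what lies ahead of it. We ask only that some Markov policy be optimal from the initial state. That policy may depend on the whole process.

\textbf{Planning with Entropic Risk.} EVaR was introduced by \citet{AJ12}. \citet{HPG23} optimize it by solving one entropic problem for each risk parameter, and Proposition~\ref{prop:suff} below is their argument. \citet{MBGV25} compute the policies that are optimal for some entropic parameter and use them as candidates for other objectives. Corollary~\ref{cor:front} determines when this method is exact.

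\textbf{Non-linear Preferences.} The idea of studying a non-linear preference through its local utility functions is due to \citet{Machina82}. We apply it to tangent hyperplanes of convex sets, so we need no smoothness assumption. \citet{MPST24} show that monotone statistics that are additive over independent sums are mixtures of entropic risk measures. Like them, we compare distributions along the whole entropic family, including its two infinite endpoints. Our objectives need not be additive.

\section{Background}

Let $\Pf$ be the set of finitely supported probability distributions on $\R$. We write $\delta_x$ for the Dirac distribution at $x$, $\tau_r\mu$ for the shift of $\mu$ by $r$, and $\mu*\nu$ for convolution. Sums of distributions are mixtures, and $\ip{u}{\mu}=\sum_x u(x)\mu(x)$. We write $\mu\st\nu$ if $\mu((t,\infty))\le\nu((t,\infty))$ for all $t$. A functional applied to a random variable is applied to its distribution.

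For integers $a\le b$, let $\Delta_{a,b}$ be the simplex of distributions on $\{a,\dots,b\}$. Interiors and hyperplanes are taken within its affine hull.

\subsection{Processes and Policies}

A Markov Decision Process (MDP) has a finite horizon $H$, finitely many states and actions, and an initial state. For each step, state and available action, it specifies a finitely supported joint distribution of the reward and the next state. Rewards may depend on the step, so discounting is included. A \textit{policy} maps each history, including its rewards, to a distribution over actions. We write $D^\pi\in\Pf$ for the distribution of the total reward under $\pi$. A \textit{lottery} is an action at the last step, identified with its reward distribution.

\begin{definition}
A \textbf{memory-$k$ policy} is a deterministic policy that keeps a memory state in $\{1,\dots,k\}$, initially $1$. Its action is a function of the step, the state and the memory. Its next memory state is a function of these, the reward and the next state. A \textbf{Markov policy} is a memory-$1$ policy.
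\end{definition}

In any MDP, the memory-$k$ policies produce finitely many return distributions.

\subsection{Objectives}

An \textit{objective} is a function $s:\Pf\to\R$, to be maximized. It is \textit{monotone} if $\mu\st\nu$ implies $s(\mu)\le s(\nu)$. It is \textit{left-continuous} if $s(\tau_{-\eta}\mu)\to s(\mu)$ as $\eta\downarrow0$, for every $\mu$. Left-continuity concerns shifts only. It holds, for instance, for all quantiles.

\begin{definition}
We say that \textbf{$k$ memory states suffice} for $s$ if every MDP has a memory-$k$ policy $\pi^\star$ such that $s(D^{\pi^\star})\ge s(D^\pi)$ for every policy $\pi$. When this holds with $k=1$, we call $s$ \textbf{Markov-sufficient}.
\end{definition}

\begin{example}[CVaR]\label{ex:cvar}
Let $s$ be the mean of the worst half of the outcomes. The first reward is $0$ or $3$ with equal probability, and both lead to the same state. There the agent may accept a gamble that pays $-2$ or $3$ with equal probability. Always declining has value $0$, and always accepting has value $-1/2$. Accepting only after the reward $0$ has value $1/2$. So $s$ is not Markov-sufficient.
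\end{example}

\textbf{Randomization.} The return distribution of a randomized Markov policy is a mixture of those of deterministic ones, because the action for each step and state can be drawn in advance. Allowing Markov policies to randomize therefore changes nothing when $s$ is quasi-convex in mixtures. This covers expected utilities, quantiles, expectiles, CVaR and spectral risk measures.

\section{Entropic Envelopes}

Let $\Rb=[-\infty,\infty]$. For finite $\beta\neq0$, the \textit{entropic risk measure} is
\[
U_\beta(\mu)=\frac1\beta\log\sum_x\mu(x)e^{\beta x}.
\]
Let $U_0(\mu)$ be the mean, and let $U_{-\infty}(\mu)$ and $U_{\infty}(\mu)$ be the least and greatest points of the support. We use the following standard facts.
\begin{itemize}
\item[(E1)] The map $\beta\mapsto U_\beta(\mu)$ is continuous and non-decreasing on the compact set $\Rb$.
\item[(E2)] Each $U_\beta$ is monotone, $U_\beta(\delta_x)=x$, and $U_\beta(\mu*\nu)=U_\beta(\mu)+U_\beta(\nu)$. For $\lambda>0$, $U_\beta(\lambda X)=\lambda U_{\lambda\beta}(X)$.
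\item[(E3)] Backward induction gives a Markov policy that maximizes $U_\beta$ of the remaining return from every step and state. The same holds for minimization.
\end{itemize}
For finite $\beta$, let $e_\beta(x)=(e^{\beta x}-1)/\beta$, with $e_0(x)=x$. Then $\ip{e_\beta}{\cdot}$ and $U_\beta$ rank distributions in the same way.

\begin{definition}
An objective $s$ is an \textbf{entropic envelope} if there are non-decreasing functions $\varphi_\beta:\R\to[-\infty,\infty)$ such that, for every $\mu$,
\begin{equation}\label{eq:env}
s(\mu)=\sup_{\beta\in\Rb}\varphi_\beta(U_\beta(\mu)).
\end{equation}
\end{definition}

\begin{example}[Entropic Value-at-Risk]
For $\alpha\in(0,1]$, the objective
\[
\EVaR_\alpha(\mu)=\sup_{b>0}\Big(U_{-b}(\mu)+\frac{\log\alpha}{b}\Big)
\]
is an entropic envelope. By (E1), $U_{-\infty}\le\EVaR_\alpha\le\EVaR_1=U_0$.
\end{example}

\begin{proposition}\label{prop:suff}
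Every entropic envelope is Markov-sufficient.
\end{proposition}
\begin{proof}
Fix an MDP. For each $\beta$, let $\pi_\beta$ be a Markov policy that maximizes $U_\beta$. The set $F$ of these policies is finite. For every policy $\pi$ and every $\beta$,
\[
\varphi_\beta(U_\beta(D^\pi))\le\varphi_\beta(U_\beta(D^{\pi_\beta}))\le\max_{\pi'\in F}s(D^{\pi'}).
\]
Take the supremum over $\beta$.
\end{proof}

\section{Conditions for Optimal Markov Policies}\label{sec:main}

Proposition~\ref{prop:suff} leaves the converse open.

\textit{\textbf{Q1:} Are there Markov-sufficient objectives other than the entropic envelopes?}

To every objective $s$ we associate the functions
\begin{equation}\label{eq:canon}
\varphi_\beta(t)=\inf\{s(\nu):U_\beta(\nu)\ge t\},\qquad
\bar s(\mu)=\sup_{\beta\in\Rb}\varphi_\beta(U_\beta(\mu)).
\end{equation}
Our main result shows that $\bar s$ recovers $s$ up to an arbitrarily small shift.

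\begin{theorem}\label{thm:main}
Let $s$ be a monotone objective.
\begin{enumerate}
\item If $s$ is Markov-sufficient, then for all $\mu\in\Pf$ and $\eta>0$,
\begin{equation}\label{eq:sandwich}
s(\tau_{-\eta}\mu)\le\bar s(\mu)\le s(\mu).
\end{equation}
\item If $s$ is left-continuous, then it is Markov-sufficient if and only if it is an entropic envelope.
\end{enumerate}
\end{theorem}

The proof uses three lemmas about sublevel sets. We state the first two for general $k$, for use in Section~\ref{sec:memory}.

\begin{definition}
A set $C\subseteq\Pf$ is \textbf{$k$-stable} if, in every MDP where all memory-$k$ policies have their return distribution in $C$, all policies do. It is a \textbf{lower set} if $\mu\st\nu$ and $\nu\in C$ imply $\mu\in C$.
\end{definition}

If $k$ memory states suffice for $s$, then $\{s\le t\}$ and $\{s<t\}$ are $k$-stable. If $s$ is monotone, they are lower sets. A $k$-stable set is convex, as one sees from a one-step MDP with two lotteries. Both properties are preserved by an increasing affine change of the return, since we may scale all rewards and add a constant to the first.

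Let $K$ be a closed convex set with non-empty interior in a finite-dimensional space. A half-space containing $K$ is \textit{tangent at $p\in K$} if its boundary is the only supporting hyperplane of $K$ at $p$. We use the fact that $K$ is the intersection of its tangent half-spaces \citep[Theorem~18.8]{Rock70}.

\begin{lemma}\label{lem:tangent}
Let $C$ be $k$-stable, let $N>k$, and suppose that $K=\cl(C\cap\Delta_{0,N})$ has non-empty interior. Let $\{y:\ip uy\le\ip up\}$ be tangent to $K$ at a point $p$ of full support. Put
\[
w_i=u(i+1)-u(i),\qquad v_j=(w_j,\dots,w_{j+N-k-1})\quad(0\le j\le k).
\]
Then there are $j<j'$ such that $v_j=0$, or $v_{j'}=0$, or $v_{j'}=\lambda v_j$ for some $\lambda>0$.
\end{lemma}
\begin{proof}
Suppose not. We first build an MDP in which the expected utility $\ip u\cdot$ needs more than $k$ memory states. We then place that MDP near $p$.

Fix $j<j'$ and let $\xi=v_{j'}/\|v_{j'}\|-v_j/\|v_j\|$. Then $v_j\cdot\xi<0<v_{j'}\cdot\xi$. The signed measure
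\[
f=\sum_{i=0}^{N-k-1}\xi_i(\delta_{i+1}-\delta_i)
\]
has total mass zero, and $\ip u{\tau_lf}=v_l\cdot\xi$ for $0\le l\le k$. Normalizing its negative and positive parts gives distributions $P_{jj'}$ and $Q_{jj'}$ on $\{0,\dots,N-k\}$ with
\begin{equation}\label{eq:conflict}
\ip u{\tau_jP_{jj'}}>\ip u{\tau_jQ_{jj'}},\qquad
\ip u{\tau_{j'}P_{jj'}}<\ip u{\tau_{j'}Q_{jj'}}.
\end{equation}

Let $G$ be the following three-step MDP. The first step pays a uniform reward $J\in\{0,\dots,k\}$ and leads to a fixed state. The second pays nothing and leads to a state $z_{jj'}$, with the pair $j<j'$ chosen uniformly. In $z_{jj'}$ the agent chooses between the lotteries $P_{jj'}$ and $Q_{jj'}$. Write $g^\pi\in\Delta_{0,N}$ for the return distribution of $\pi$ in $G$.

Let $\pi^\star$ choose, for each value of $J$ and each state, a lottery with the greater expected utility. A memory-$k$ policy has the same memory after two values $j<j'$ of $J$, so it makes the same choice in $z_{jj'}$ for both. By \eqref{eq:conflict}, its expected utility is strictly less than that of $\pi^\star$. Let $g$ be the average of $g^{\pi^\star}$ and the return distribution of a best memory-$k$ policy. Then, for every memory-$k$ policy $\pi$,
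\begin{equation}\label{eq:sep}
\ip u{g^\pi-g}<0<\ip u{g^{\pi^\star}-g}.
\end{equation}

Since $p$ has full support, $p-\varepsilon g$ is non-negative for small $\varepsilon>0$. Let $G_\varepsilon$ run $G$ with probability $\varepsilon$. Otherwise its first step pays a reward drawn from $(p-\varepsilon g)/(1-\varepsilon)$ and leads to an absorbing state with zero rewards. The return distribution of $\pi$ in $G_\varepsilon$ is
\[
p+\varepsilon(g^\pi-g)\in\Delta_{0,N}.
\]

Every ray from $p$ along which $\ip u\cdot$ decreases meets the interior of $K$. Indeed, if it did not, separating it from that interior would give a second supporting hyperplane at $p$. By convexity, all points of the ray close enough to $p$, other than $p$ itself, are interior. Moreover, the interior of $K$ lies in $C$, because $C\cap\Delta_{0,N}$ is convex.

Hence, by \eqref{eq:sep}, for small $\varepsilon$ all of the finitely many return distributions of memory-$k$ policies in $G_\varepsilon$ lie in $C$. That of $\pi^\star$ lies in $\Delta_{0,N}\setminus K$, and so outside $C$. This contradicts $k$-stability.
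\end{proof}

Define the \textit{margin} of $\nu_1,\dots,\nu_m$ over $\mu$ as
\[
\min_{\beta\in\Rb}\Big(\max_iU_\beta(\nu_i)-U_\beta(\mu)\Big).
\]
The minimum is attained by (E1). By (E2), a common shift leaves the margin unchanged, and a common scaling by $\lambda>0$ multiplies it by $\lambda$.

\begin{lemma}\label{lem:closure}
Let $C$ be a $k$-stable lower set. Let $\mu$ and $\nu_1,\dots,\nu_m$ be supported on the integers, with every $\nu_i\in C$ and with margin at least $3k$. Then $\mu\in\cl(C\cap\Delta_{a,N})$ for some integers $a<N$.
\end{lemma}
\begin{proof}
Shift so that the least point of all the supports is $k$. Let $N$ be the greatest point of the supports of the $\nu_i$. The margin at $\beta=\infty$ shows that $\mu$ is supported on $\{k,\dots,N-3k\}$.

Let $K=\cl(C\cap\Delta_{0,N})$. Some $\nu_i$ has mass $q>0$ at $N$, and it dominates every $y\in\Delta_{0,N}$ with $y(0)\ge1-q$. So $K$ has non-empty interior. It suffices to show that $\mu$ lies in each half-space $\{y:\ip uy\le\ip up\}$ that is tangent to $K$ at a point $p$.

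If $p(i)=0$ for some $i$, then the tangent half-space is $\{y:y(i)\ge0\}$, which contains $\mu$. So let $p$ have full support. Moving a small mass from $i+1$ to $i$ keeps the points of $C\cap\Delta_{0,N}$ near $p$ in $C$, and so keeps $p$ in $K$. Thus $u$ is non-decreasing. Take $j<j'$ from Lemma~\ref{lem:tangent}. Both $v_j$ and $v_{j'}$ include the increments $w_k,\dots,w_{N-k-1}$.

If one of these two vectors is zero, then $u$ is constant on $\{k,\dots,N-k\}$. In that case $\ip u\mu=u(k)\le\ip u{\nu_1}\le\ip up$.

Otherwise, with $d=j'-j\le k$, we have $w_{i+d}=\lambda w_i$ for $k\le i\le N-k-1$. Let
\[
Z=\{k,k+d,k+2d,\dots\}\cap[k,N-k].
\]
The increments of $u$ between consecutive points of $Z$ are geometric with ratio $\lambda$. Hence $u=A+Be_\beta$ on $Z$, where $B\ge0$ and $\beta=(\log\lambda)/d$.

Choose $i$ with $U_\beta(\nu_i)\ge U_\beta(\mu)+3k$. Round $\mu$ up to $Z$ to obtain $\mu'$, and round $\nu_i$ down to $Z$ to obtain $\nu'$. These roundings move each point by at most $k$ and $2k$ respectively, so $U_\beta(\mu')\le U_\beta(\nu')$. Therefore
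\[
\ip u\mu\le\ip u{\mu'}\le\ip u{\nu'}\le\ip u{\nu_i}\le\ip up.\qedhere
\]
\end{proof}

The approximations of $\mu$ given by Lemma~\ref{lem:closure} may put a little mass on very low returns. A discontinuous objective can be sensitive to that mass. The next lemma removes it.

\begin{lemma}\label{lem:dust}
Let $C$ be a $1$-stable lower set that contains $\delta_{a+2}$. If $\mu\in\cl(C\cap\Delta_{a,N})$ and $\mu(a)=0$, then $\mu\in\cl(C\cap\Delta_{a+1,N})$.
\end{lemma}
\begin{proof}
Take $y\in C\cap\Delta_{a,N}$ and put $\theta=\sqrt{y(a)}$. Let $y^+$ be $y$ with its mass at $a$ moved to $a+1$, and let $\nu=\theta\delta_{a+1}+(1-\theta)y^+$.

Consider a two-step MDP. The first reward is $-1$ with probability $\theta$ and $0$ otherwise, and both lead to the same state. There the agent chooses between the lotteries $\delta_{a+2}$ and $\nu$.

Always choosing $\delta_{a+2}$ gives a return of at most $a+2$, so its distribution is in $C$. Always choosing $\nu$ gives $y'=\theta\,\tau_{-1}\nu+(1-\theta)\nu$. Writing $F$ for distribution functions, we have
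\[
F_{y'}(a)\ge\theta^2=F_y(a),\qquad
F_{y'}(t)\ge F_\nu(t)\ge F_{y^+}(t)=F_y(t)\quad(t\ge a+1).
\]
So $y'\st y$ and $y'\in C$. By stability, $C$ also contains the return distribution of the policy that chooses $\nu$ only after the reward $0$. This distribution is
\[
\theta\delta_{a+1}+(1-\theta)\nu\in\Delta_{a+1,N}.
\]
As $y\to\mu$ we have $\theta\to0$, and it tends to $\mu$.
\end{proof}

The lemmas combine into a comparison principle. It mentions only sets, so it also applies to preference orders that have no numerical representation.

\begin{proposition}\label{prop:compare}
Let $C$ be a lower set, and suppose that $\nu_1,\dots,\nu_m\in C$ have positive margin over $\mu$. Then $\mu\in C$ in each of the following cases:
\begin{enumerate}
\item $C$ is $1$-stable;
\item $C$ is $k$-stable, and its intersection with the simplex on every finite subset of $\R$ is closed.
\end{enumerate}
\end{proposition}
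\begin{proof}
In case (i), put $k=1$. Scale the returns so that the margin is at least $3k+3$. Round $\mu$ up and each $\nu_i$ down to the integers. The $\nu_i$ remain in $C$, the margin is at least $3k+1$, and it suffices to treat the rounded $\mu$. Case (ii) now follows from Lemma~\ref{lem:closure}.

For case (i), let $L$ and $M$ be the least and greatest points of the support of $\mu$. The margin at $\beta=-\infty$ shows that some $\nu_i$ dominates $\delta_{L+1}$. So $\delta_x\in C$ for all $x\le L+1$, and we are done if $L=M$.

Otherwise let $\mu_\theta=\mu+\theta(\delta_M-\delta_L)$ for $0<\theta<\mu(L)$. For each $\beta\in\Rb$, the value $U_\beta(\mu_\theta)$ decreases to $U_\beta(\mu)$ as $\theta\downarrow0$. The convergence is uniform by (E1) and Dini's theorem. Fix $\theta$ so that the margin over $\mu_\theta$ is at least $3$.

Lemma~\ref{lem:closure} gives $\mu_\theta\in\cl(C\cap\Delta_{a,N})$ for some $a\le L$ and $N\ge M$. Applying Lemma~\ref{lem:dust} at $a,a+1,\dots,L-1$ gives $\mu_\theta\in\cl(C\cap\Delta_{L,N})$. For $L\le t<M$, the mass of $\mu_\theta$ above $t$ exceeds that of $\mu$ by $\theta$. Hence every $y\in\Delta_{L,N}$ close enough to $\mu_\theta$ dominates $\mu$. Some such $y$ lies in $C$, so $\mu\in C$.
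\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $\nu=\mu$ in \eqref{eq:canon} gives $\bar s(\mu)\le s(\mu)$. Now fix $\eta>0$ and a real number $t>\bar s(\mu)$. For each $\beta\in\Rb$ there is a distribution $\nu_\beta$ with
\[
s(\nu_\beta)\le t,\qquad U_\beta(\nu_\beta)\ge U_\beta(\mu)>U_\beta(\tau_{-\eta}\mu).
\]
By (E1), $U_{\beta'}(\nu_\beta)>U_{\beta'}(\tau_{-\eta}\mu)$ for all $\beta'$ near $\beta$. Since $\Rb$ is compact, finitely many of the $\nu_\beta$ have positive margin over $\tau_{-\eta}\mu$. Proposition~\ref{prop:compare}(i), applied to $C=\{s\le t\}$, gives $s(\tau_{-\eta}\mu)\le t$. This proves (i).

If $s$ is left-continuous, letting $\eta\downarrow0$ in \eqref{eq:sandwich} gives $s=\bar s$, which is an entropic envelope. Together with Proposition~\ref{prop:suff}, this proves (ii).
\end{proof}

Theorem~\ref{thm:main} has a consequence for planning. One list of candidate policies serves all of these objectives.

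\begin{corollary}\label{cor:front}
In every MDP, choose for each $\beta\in\Rb$ a Markov policy $\pi_\beta$ that maximizes $U_\beta$. A monotone, left-continuous objective is Markov-sufficient if and only if, in every MDP, one of the policies $\pi_\beta$ is optimal for it.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with the proof of Proposition~\ref{prop:suff}.
\end{proof}

\subsection{Objectives that are not Monotone}

Some common objectives, such as mean minus variance, are not monotone. Call $s$ \textit{continuous} if $s(\mu_n)\to s(\mu)$ whenever $\mu_n\to\mu$ weakly, with all supports in one bounded interval. Every Wasserstein-continuous objective has this property.

\begin{theorem}\label{thm:cont}
A continuous objective is Markov-sufficient if and only if it is a supremum of functions of the form $\varphi\circ U_\beta$, where $\beta\in\Rb$ and each $\varphi:\R\to[-\infty,\infty)$ is non-decreasing or non-increasing.
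\end{theorem}

The proof is another application of Lemma~\ref{lem:tangent} and is given in Appendix~\ref{ap:cont}.

\section{Coherent Risk Measures}\label{sec:risk}

An objective is \textit{monetary} if it is monotone and $s(\tau_r\mu)=s(\mu)+r$ for all $r$. It is \textit{homogeneous} if $s(\lambda X)=\lambda s(X)$ for all $\lambda>0$. Every law-invariant coherent risk measure, written as a quantity to maximize, has both properties \citep{ADEH99}. So do quantiles, expectiles and all distortion risk measures.

\textit{\textbf{Q2:} Which of these risk measures are Markov-sufficient?}

Monetary objectives are left-continuous, so the answer needs no regularity assumption. It does not need the concavity axiom of coherence either.

\begin{theorem}\label{thm:evar}
Let $s$ be monetary, and put $c(\beta)=\sup_{\nu\in\Pf}\,(U_\beta(\nu)-s(\nu))$.
\begin{enumerate}
\item $s$ is Markov-sufficient if and only if $s=\sup_{\beta\in\Rb}\,(U_\beta-c(\beta))$.
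\item If $s$ is also homogeneous, then it is Markov-sufficient if and only if it is $U_{-\infty}$, $U_\infty$, or $\EVaR_\alpha$ for some $\alpha\in(0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Shifting $\nu$ does not change $U_\beta(\nu)-s(\nu)$. So the function in \eqref{eq:canon} is $\varphi_\beta(t)=t-c(\beta)$. Part (i) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:suff}.

For (ii), the listed objectives are entropic envelopes. Conversely, let $s$ be homogeneous and Markov-sufficient. Then $s(\delta_0)=0$, so $c\ge0$. For $\lambda>0$, (E2) gives
\[
c(\beta)=\sup_X\,\big(U_\beta(\lambda X)-s(\lambda X)\big)=\lambda\,c(\lambda\beta).
\]
Thus each of $c(-\infty)$, $c(0)$ and $c(\infty)$ is $0$ or $\infty$. For $b>0$ we have $c(\pm b)=\kappa_\pm/b$, where $\kappa_\pm=c(\pm1)\in[0,\infty]$.

Split the supremum in (i) into five parts: the three points $-\infty$, $0$ and $\infty$, and the two open half-lines. A part on which $c=\infty$ contributes nothing. Otherwise, the three points contribute $U_{-\infty}$, $U_0$ and $U_\infty$. The negative half-line contributes $\EVaR_\alpha$ with $\alpha=e^{-\kappa_-}$. The positive half-line contributes
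\[
\sup_{b>0}\,(U_b-\kappa_+/b)=U_\infty.
\]
At least one part contributes, since $s$ is finite. The contributions are ordered pointwise as $U_{-\infty}\le\EVaR_\alpha\le U_0\le U_\infty$, so their maximum is one of them.
\end{proof}

The best case $U_\infty$ is not concave in the random variable, so it is not coherent. Hence the Markov-sufficient coherent risk measures are exactly the worst case and the family $\EVaR_\alpha$, which includes the mean.

\subsection{Connection to Dynamic Programming}

A Markov policy is \textit{greedy} for $s$ if it can be built backwards in time as follows. At each step and state, it chooses an action whose remaining return distribution maximizes $s$, with ties broken arbitrarily. Following \citet{MGV23}, call $s$ \textit{Bellman optimizable} if, in every MDP, every greedy policy is at least as good as every Markov policy.

Theorem~\ref{thm:evar} classifies these objectives without continuity. The only regularity we require concerns sure rewards.

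\begin{theorem}\label{thm:bellman}
Suppose that $x\mapsto s(\delta_x)$ is Lebesgue measurable. Then $s$ is Bellman optimizable if and only if it is constant, or $s=\psi\circ U_\beta$ for some strictly monotone $\psi$ and some $\beta\in\Rb$.
\end{theorem}

The proof is given in Appendix~\ref{ap:bellman}. Comparing the two theorems, greedy dynamic programming requires one risk parameter that is fixed in advance. Markov sufficiency allows the parameter to depend on the MDP.

\section{Policies with Bounded Memory}\label{sec:memory}

When Markov policies fail, one might hope to repair them with a few bits of memory instead of the full accumulated reward.

\textit{\textbf{Q3:} Are there objectives that need some memory, but only a bounded amount?}

Call $s$ \textit{lower semicontinuous in probabilities} if its restriction to the simplex on each finite subset of $\R$ is lower semicontinuous. This holds for expected utilities, lower quantiles, expectiles and CVaR.

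\begin{theorem}\label{thm:memory}
Let $s$ be monotone, left-continuous, and lower semicontinuous in probabilities. If $k$ memory states suffice for $s$ for some $k$, then $s$ is an entropic envelope, and so is Markov-sufficient.
\end{theorem}
\begin{proof}
The sets $\{s\le t\}$ satisfy case (ii) of Proposition~\ref{prop:compare}. Using that case in the proof of Theorem~\ref{thm:main} gives $s=\bar s$.
\end{proof}

For such objectives, one small counterexample like Example~\ref{ex:cvar} rules out every bounded memory. For homogeneous risk measures the resulting loss is linear in the horizon.

\begin{corollary}
Let $s$ be monetary and homogeneous, and not one of the objectives in Theorem~\ref{thm:evar}(ii). There is $\gamma>0$ such that, for all large $H$, some MDP with horizon $H$ and rewards in $[0,1]$ has a policy that beats every Markov policy by $\gamma H$. If $s$ is lower semicontinuous in probabilities, the same holds against memory-$k$ policies for every $k$, with $\gamma$ depending on $k$.
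\end{corollary}
\begin{proof}
By Theorems~\ref{thm:evar} and~\ref{thm:memory}, some MDP with horizon $H_0$ has a policy that beats all the policies in question by a positive gap. Apply an increasing affine map to the rewards so that they lie in $[0,1]$, and let $\gamma_0>0$ be the resulting gap.

Replace each transition by a path of $n=\lfloor H/H_0\rfloor$ steps, each paying the reward of that transition. The intermediate states record only that transition and offer one action. Add steps with zero reward to reach horizon $H$. All returns are multiplied by $n$. Composing memory updates along the paths turns a memory-$k$ policy of the new MDP into one of the old MDP. So the gap is at least $n\gamma_0$.
\end{proof}

The semicontinuity assumption in Theorem~\ref{thm:memory} cannot be dropped.

\begin{example}[One Bit of Memory]
Two memory states suffice for the monetary objective $s=\min(U_{-\infty}+1,\,U_\infty)$, but one does not.
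\begin{proof}
In any MDP, $s$ takes finitely many values, so some policy $\pi$ attains the best value $v$. All its returns are at least $v-1$, and one of its trajectories has return at least $v$. Follow the actions of that trajectory for as long as the observed transitions match it. After the first mismatch, switch to the Markov policy that (E3) gives for $U_{-\infty}$. The history at a mismatch has positive probability under $\pi$, so the final return is still at least $v-1$. This policy has two memory states and attains $v$.

Now let $\nu=\varepsilon\delta_0+(1-\varepsilon)\delta_R$ with $R>0$. Then $s(\nu)\le1$, while $U_\beta(\nu)\to R$ as $\varepsilon\downarrow0$ for every $\beta>-\infty$. So $c(\beta)=\infty$ for these $\beta$, and $c(-\infty)=0$. Since $s\ne U_{-\infty}$, Theorem~\ref{thm:evar}(i) shows that $s$ is not Markov-sufficient.
\end{proof}
\end{example}

\section{Conclusion}

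We characterized the monotone left-continuous objectives, and the continuous objectives, for which deterministic Markov policies are optimal in every finite-horizon MDP. In both cases the objective is a supremum of monotone functions of entropic risk measures. Among coherent risk measures, this leaves only EVaR and the worst case. Under a semicontinuity condition, allowing a bounded memory adds no further monotone objectives.

Two questions remain. For objectives that are not quasi-convex in mixtures, randomized Markov policies can beat deterministic ones, and we have not characterized when they suffice. It would also be useful to bound the loss of the best Markov policy for an objective that is close to an entropic envelope only on the return distributions of a given family of MDPs.

\appendix
\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:cont}}\label{ap:cont}

\begin{proof}
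Sufficiency follows as in Proposition~\ref{prop:suff}, using both the maximizers and the minimizers in (E3).

For necessity, define
\[
\varphi^+_\beta(t)=\inf\{s(\nu):U_\beta(\nu)\ge t\},\qquad
\varphi^-_\beta(t)=\inf\{s(\nu):U_\beta(\nu)\le t\}.
\]
Let $\tilde s$ be the supremum of all the functions $\varphi_\beta^\pm\circ U_\beta$. Clearly $\tilde s\le s$. Fix $\mu$ and a real number $t>\tilde s(\mu)$. We must show that $s(\mu)\le t$.

Let $C=\{s<t\}$. For each $\beta$, the set $C$ contains a distribution on which $U_\beta$ is at least $U_\beta(\mu)$, and one on which it is at most $U_\beta(\mu)$. By continuity, small shifts make these inequalities strict without leaving $C$. By compactness of $\Rb$, there are $\nu_1,\dots,\nu_m\in C$ and $\eta>0$ with
\[
\min_iU_\beta(\nu_i)+\eta\le U_\beta(\mu)\le\max_iU_\beta(\nu_i)-\eta\qquad(\beta\in\Rb).
\]
Round all these distributions down to $\ell\mathbb Z$, obtaining $\mu^\ell$ and $\nu_i^\ell$. For small enough $\ell<\eta$, every $\nu_i^\ell$ lies in $C$, and
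\begin{equation}\label{eq:between}
\min_iU_\beta(\nu_i^\ell)\le U_\beta(\mu^\ell)\le\max_iU_\beta(\nu_i^\ell)\qquad(\beta\in\Rb).
\end{equation}
After an increasing affine change of the return, which preserves \eqref{eq:between}, all supports lie in $\{1,\dots,N-1\}$.

The set $C\cap\Delta_{0,N}$ is non-empty, convex and relatively open in $\Delta_{0,N}$. So its closure $K$ has non-empty interior. Let $\{y:\ip uy\le\ip up\}$ be tangent to $K$ at $p$. If $p$ has a zero coordinate, this half-space contains the whole simplex. Otherwise apply Lemma~\ref{lem:tangent} with $k=1$.

If $v_0=0$ or $v_1=0$, then $u$ is constant on $\{1,\dots,N-1\}$. If $v_1=\lambda v_0$ with $\lambda>0$, then $u=A+Be_\beta$ with $\beta=\log\lambda$ and $B\in\R$. In either case, \eqref{eq:between} gives
\[
\ip u{\mu^\ell}\le\max_i\ip u{\nu_i^\ell}\le\ip up.
\]
Hence $\mu^\ell\in K$, and $s(\mu^\ell)\le t$ by continuity. Letting $\ell\downarrow0$ gives $s(\mu)\le t$.
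\end{proof}

\subsection{Proof of Theorem~\ref{thm:bellman}}\label{ap:bellman}

\begin{proof}
Sufficiency is the backward induction in (E3). Suppose that $s$ is Bellman optimizable.

\textit{Step 1: mixtures and shifts preserve the order.} This step follows \citet[Lemma~2]{MGV23}. Consider a two-step MDP. With probability $\alpha\in(0,1]$, it pays $r$ and then offers the lotteries $\mu$ and $\nu$. Otherwise it pays a reward drawn from $\rho$ and nothing more. If $s(\mu)\le s(\nu)$, then choosing $\nu$ is greedy, so
\[
s(\alpha\tau_r\mu+(1-\alpha)\rho)\le s(\alpha\tau_r\nu+(1-\alpha)\rho).
\]
Replacing the components of a mixture one at a time, we obtain
\begin{equation}\label{eq:mix}
s(\mu_i)\le s(\nu_i)\text{ for all }i\ \Longrightarrow\
s\Big(\sum_i\alpha_i\tau_{r_i}\mu_i\Big)\le s\Big(\sum_i\alpha_i\tau_{r_i}\nu_i\Big).
\end{equation}

Property \eqref{eq:mix} makes a greedy policy optimal among all policies, by the induction that \citet{CPP23} give for consistent preorders. Suppose that from every history at the next step, the remaining return of a policy $\pi$ is no better than that of the greedy policy. By \eqref{eq:mix}, any action followed by $\pi$ is then no better than the same action followed by the greedy policy. This in turn is no better than the greedy action. A second use of \eqref{eq:mix} covers mixtures of actions. So $s$ is Markov-sufficient.

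\textit{Step 2: monotonicity.} Let $\psi(x)=s(\delta_x)$ and $S=\{x:\psi(x)\ge\psi(0)\}$. By \eqref{eq:mix}, $\psi(y+x)\ge\psi(y)$ if and only if $x\in S$. Thus $S$ is measurable and closed under addition, and $S\cup(-S)=\R$.

After reversing the sign of all rewards if necessary, $S\cap[1,2]$ has positive measure. The reversal is harmless because $U_\beta(-X)=-U_{-\beta}(X)$. By Steinhaus's theorem, the sum of a set of positive measure with itself contains an interval. So $S$ contains an interval of positive numbers, and hence all large numbers. If $x>0$ and $-x\in S$, then for large $n$ we have $x=nx+(n-1)(-x)\in S$. So every $x>0$ lies in $S$, and $\psi$ is non-decreasing.

If $\psi(x)=\psi(0)$ for some $x>0$, then $\psi(nx)=\psi(0)$ for all integers $n$. In that case $\psi$ is constant, and $s$ is constant by \eqref{eq:mix}. Otherwise $\psi$ is strictly increasing, which we now assume. Applying \eqref{eq:mix} to a monotone coupling shows that $s$ is monotone.

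\textit{Step 3: certainty equivalents.} Let $E(\mu)=\sup\{x:\psi(x)\le s(\mu)\}$. This is finite and monetary, by Step~2 and \eqref{eq:mix}. A monotone function has a point of continuity, so we may choose $r$ such that $\psi$ is continuous at $E(\mu)+r$. Then $s(\tau_r\mu)=\psi(E(\mu)+r)$. Shifting back with \eqref{eq:mix} gives $s(\mu)=\psi(E(\mu))$. So $E$ ranks distributions as $s$ does, and is Markov-sufficient.

\textit{Step 4: a single parameter.} In the mixture $\mu*\nu=\sum_x\mu(x)\tau_x\nu$, property \eqref{eq:mix} lets us replace $\nu$ by $\delta_{E(\nu)}$. Hence $E(\mu*\nu)=E(\mu)+E(\nu)$. The difference $U_\beta-E$ is therefore additive under convolution, and it vanishes at $\delta_0$. So its supremum $c(\beta)$ is $0$ or $\infty$.

By Theorem~\ref{thm:evar}(i), $E=\sup_{\beta\in B}U_\beta$ for the non-empty set $B=\{\beta:c(\beta)=0\}$. By (E1), $E=U_{\sup B}$, and so $s=\psi\circ U_{\sup B}$.
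\end{proof}

\end{document}
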